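# Acceleration under benign nonconvexity with constant relative bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Vardhan and Stich showed that perturbed SGD approaches the minimizer of a hidden function $g$ if the smoothed gradient of a nonconvex objective matches $\nabla g$ up to a relative error $\sqrt m<1$ and an absolute error. Their complexity bound is linear in the condition number $\kappa$ of $g$. For fixed $m>0$, so are the best later bounds, even without stochastic noise.

We show that linear dependence is never necessary when $g$ is strongly convex. For every $m<1$, a fractional momentum method achieves any exponent above $\pi/(\pi+\arccos\sqrt m)<1$. For quadratic $g$ it achieves any exponent above $\pi/(\pi+2\arccos\sqrt m)$, which matches a recent lower bound. Finally, for every $\eta>0$, a multilevel method tolerates a relative bias independent of $\kappa$ and is within a factor $\kappa^\eta$ of the optimal rate for unbiased gradients.

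## 1 Introduction

Consider the nonconvex problem
$$\min_{x\in\mathbb R^d}\ \big[f(x)=\mathbb E_\xi f(x,\xi)\big],\qquad f=g+h,$$
where $g$ is well behaved and $h$ may create many local minima. The algorithm sees stochastic gradients of $f$ and does not know the decomposition.

Vardhan and Stich (2022) evaluate these gradients at randomly perturbed points. They assume that the resulting estimate of $\nabla g$ has squared bias at most $\Delta+m\|\nabla g\|^2$, with $m<1$, and variance controlled by parameters $\sigma^2$ and $M$. Suppose $g$ is $L$-smooth and $\mu$-PŁ, for example $\mu$-strongly convex, and put $\kappa=L/\mu$. Their Theorem 6.2 gives accuracy $O(\epsilon+\frac{\Delta}{\mu(1-m)})$ after
$$\tilde O\Big(\frac{\kappa}{1-m}\Big((M+1)\log\frac1\epsilon+\frac{\sigma^2}{\epsilon(1-m)\mu+\Delta}\Big)\Big)\tag{1}$$
oracle calls.

For strongly convex $g$ and no noise, the best bound known to us is of order $(\sqrt\kappa+m\kappa)\log\frac1\epsilon$ when $m$ is bounded away from $1$ (Vasin, Tyurin and Gasnikov, 2026; Tyurin et al., 2026). This improves the power of $\kappa$ only if $m$ decays polynomially in $\kappa$. A fixed amount of smoothing, however, typically gives a constant $m$ (Section 5.2).

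**Contributions.** For $c\in[0,1)$ define
$$\rho(c)=\frac{\pi}{\pi+\arccos c},\qquad \rho_*(c)=\frac{\pi}{\pi+2\arccos c}.$$
We prove the following for strongly convex $g$, under the oracle assumptions of Vardhan and Stich.

- For every $m<1$ and $c\in(\sqrt m,1)$, the factor $\kappa$ in both terms of (1) can be replaced by $\kappa^{\rho(c)}$, where $\rho(c)<1$ (Theorem 6.1).
- For quadratic $g$ it can be replaced by $\kappa^{\rho_*(c)}$ (Theorem 6.2). Thus the exponent in the lower bound of Vasin and Gasnikov (2026) is sharp for quadratics, a question they left open.
- For every $\eta>0$ and $m\le m_0(\eta)$, the factors in the two terms can be replaced by $\kappa^{1/2+\eta}$ and $\kappa^\eta$ (Theorem 6.3).

## 2 Related Works

**Biased stochastic gradients.** The bound (1) builds on Ajalloeian and Stich (2020). Vardhan and Stich (2022, Theorem 6.4) remove $\kappa$ from its noise term under the stronger assumption that the relative part of the bias is parallel to $\nabla g$. We allow any direction.

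**Relative gradient errors.** This error model goes back to Polyak (1987). Gannot (2022) and Kornilov et al. (2023) obtained acceleration for errors polynomially small in $\kappa$. Vasin et al. (2025) proved the factor $\sqrt\kappa+\sqrt m\,\kappa$, later improved to $\sqrt\kappa+m\kappa$. Table 1 compares the bounds.

| Result | Setting | Factor of $\log\frac1\epsilon$ | Factor of $\frac{\sigma^2}{\mu\epsilon}$ |
|---|---|---|---|
| Vardhan–Stich, Thm. 6.2 | $m<1$ | $\kappa$ | $\kappa$ |
| Vardhan–Stich, Thm. 6.4 | parallel relative bias | $\kappa$ | $1$ |
| Vasin–Tyurin–Gasnikov; Tyurin et al. | no noise | $\sqrt\kappa+m\kappa$ | n/a |
| Vasin–Gasnikov, lower bound | quadratic, no noise | $\kappa^{\rho_*(\sqrt m)}$ | n/a |
| **Theorem 6.1** | $m<1$ | $\kappa^{\rho(\sqrt m)}$ | $\kappa^{\rho(\sqrt m)}$ |
| **Theorem 6.2** | quadratic, $m<1$ | $\kappa^{\rho_*(\sqrt m)}$ | $\kappa^{\rho_*(\sqrt m)}$ |
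| **Theorem 6.3** | $m\le m_0(\eta)$ | $\kappa^{1/2+\eta}$ | $\kappa^\eta$ |

*Table 1. Dependence on $\kappa$ for $\Delta=0$ and fixed $m$ and $M$, up to logarithms.*

**Frequency-domain and fractional methods.** Algorithm 1 uses the Grünwald–Letnikov weights of fractional calculus (Lubich, 1986). Power-law memory has been used in optimization before, for example by Lee, Lee and Kim (2026). Our analysis uses a multiplier of the kind introduced by Zames and Falb (1968) and Willems and Brockett (1968). Lessard, Recht and Packard (2016) applied such multipliers to optimization methods. Lemma A.1 is a version, for the shift operator, of an inequality of Kato (1961).

**Nested proximal methods.** Algorithm 2 nests inexact proximal steps, in the spirit of Catalyst (Lin, Mairal and Harchaoui, 2015) and recursive regularization (Allen-Zhu, 2018). Its inner routine is Nesterov's method followed by a variant of OGM-G and FISTA-G (Kim and Fessler, 2021; Lee, Park and Ryu, 2021). Such a concatenation appears in Nesterov et al. (2021). We analyze it with inexact linear models, as in Devolder, Glineur and Nesterov (2014). The new step is to charge each level only for the variance of the errors at that level.

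## 3 Notation

Throughout, $g$ is $\mu$-strongly convex with an $L$-Lipschitz gradient and minimum value $g^\star$. In particular, $2\mu(g(x)-g^\star)\le\|\nabla g(x)\|^2$.

For a sequence $\mathbf p=(p_1,\dots,p_N)$ of vectors and weights $\tau_t>0$ summing to one, put
$$\|\mathbf p\|^2=\sum_t\|p_t\|^2,\qquad \|\mathbf p\|_\tau^2=\sum_t\tau_t\|p_t\|^2.$$
We write $\mathsf Ep_i=\sum_i\tau_ip_i$ and $\mathsf{Var}\,p_i=\mathsf E\|p_i-\mathsf Ep_i\|^2$ for weighted averages, and reserve $\mathbb E$ for expectations. Matrices of size $N\times N$ act on the time index. The symbol $\lesssim$ hides an absolute constant.

## 4 Perturbed SGD with Long Memory

One oracle call at $x$ returns $\nabla f(x-u,\xi)$, with a fresh perturbation $u\sim\mathcal U(x)$ and a fresh sample $\xi$. A *query* at $x_t$ returns the average $v_t$ of a batch of independent calls. Write
$$p_t=\nabla g(x_t),\qquad e_t=v_t-p_t.$$

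**Standard approach.** The proof of (1) compares the error with the gradient at each step and shows that $g$ decreases in expectation. The guaranteed relative progress per step is of order $1/\kappa$.

**Our approach.** We compare errors and gradients only over a whole run, as in a small-gain argument from control theory. A *stage* makes $N$ queries, each at a fixed linear combination of its input $x_{\rm in}$ and the earlier replies. It outputs $x_t$ with a prescribed probability $\tau_t$. We call it *$(c,s)$-stable* if, for every input and every sequence of replies,
$$c\|\mathbf p\|_\tau\le\|\mathbf e\|_\tau+s\|\nabla g(x_{\rm in})\|.\tag{2}$$
If $c>\sqrt m$, the relative bias can be absorbed into the left side. The *restarted* method runs stages in sequence, passing each output to the next stage.

> **Algorithm 1: Fractional momentum stage.** The parameters are $b\in(0,1)$, $\gamma>0$ and $N$. Let $a_k=\prod_{l=1}^k(1+b/l)$. For $t=1,\dots,N$, query
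> $$x_t=x_{\rm in}-\gamma\sum_{i<t}a_{t-i}v_i.$$
> Use the weights $\tau_t=1/N$.

The limiting case $b=0$ is minibatch perturbed SGD.

The second stage needs an inner routine. Fix integers $\ell\ge10$ and $n\ge\ell^4$, and put $K=(n/\ell)^2$ and $k_i=2n+\ell-i$. Define
$$A_i=\frac1{k_i(k_i+1)}\quad(n\le i\le2n),\qquad A_i=\frac{i^2}{n^2}A_n\quad(0\le i\le n).$$
Set $\alpha_i=A_i-A_{i-1}$ and $\tau_i=A_i/\sum_lA_l$ for $1\le i\le 2n$.

> **Inner routine.** Given $y_0$, for $i=1,\dots,2n$ form
> $$w_i=\begin{cases}(A_{i-1}y_{i-1}+\alpha_i\zeta_{i-1})/A_i,&i\le n,\\ y_{i-1}-\beta_{i-1}H_{i-1},&i>n,\end{cases}$$
> receive a vector $r_i$, and set $y_i=w_i-r_i/8$. Here
> $$\zeta_i=y_0-\frac{n^2}{32A_n}\sum_{l\le i}\alpha_lr_l,\qquad H_i=\sum_{n<l\le i}\alpha_lr_l,\qquad\beta_i=\frac{(k_i-4)k_i(k_i+1)}{16}.$$

> **Algorithm 2: Multilevel stage.** Let $\lambda_j=(K+1)^j/(4\ell L)$, and let $J$ be the least integer with $\mu\lambda_J\ge15$. Run $\mathrm{Env}_J(x_{\rm in},0)$, defined as follows.
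>
> - $\mathrm{Env}_0(z,q)$ queries $z-\lambda_0q$ and returns the reply.
> - For $j\ge1$, $\mathrm{Env}_j(z,q)$ runs the inner routine from $y_0=z-K\lambda_{j-1}q$, with
> $$q_i=\frac{z-w_i}{K\lambda_{j-1}},\qquad v_i=\mathrm{Env}_{j-1}(w_i,q_i),\qquad r_i=\lambda_{j-1}(v_i-q_i).$$
> It returns $\sum_i\tau_iv_i$.
>
> The queries are the leaves of the recursion tree. The weight of a leaf is the product of the $\tau_i$ along its path.

The call $\mathrm{Env}_j(z,q)$ estimates the gradient at $z$ of the Moreau envelope of $g$ with parameter $\lambda_j$, starting from the guess $q$.

## 5 Setting and Assumptions

### 5.1 Main Assumptions

Let $\bar v(x)=\mathbb E_{u,\xi}\nabla f(x-u,\xi)$ be the smoothed gradient. We use the inequalities in Assumptions 5.1 and 5.3 of Vardhan and Stich (2022).

**Assumption 5.1 (Noise).** For all $x$,
$$\mathbb E\|\nabla f(x-u,\xi)-\bar v(x)\|^2\le\sigma^2+M\|\bar v(x)\|^2.$$

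**Assumption 5.2 (Structure).** There are $m\in[0,1)$ and $\Delta\ge0$ such that, for all $x$,
$$\|\bar v(x)-\nabla g(x)\|^2\le\Delta+m\|\nabla g(x)\|^2.$$

Our results hold for any oracle satisfying these two inequalities, whether or not it comes from smoothing.

### 5.2 Illustrative Example

An ill-conditioned version of the example of Vardhan and Stich is
$$f(x)=\sum_iL_i\big(\tfrac12x_i^2+ax_i\sin x_i\big),\qquad g(x)=\tfrac12\sum_iL_ix_i^2,\qquad L_i\in[\mu,L].$$
For $a>1$, $f$ has infinitely many local minima. Smoothing with $\mathcal N(0,\zeta^2I)$ gives a bias with coordinates
$$aL_ie^{-\zeta^2/2}\big(x_i\cos x_i+(1-\zeta^2)\sin x_i\big).$$
So for large enough $\zeta\ge1$, Assumption 5.2 holds with $\Delta=0$ and $m=a^2\zeta^4e^{-\zeta^2}$. This value does not decrease with $\kappa$.

## 6 Convergence Analysis

Let $x_0$ be the starting point, $\hat x$ the output and $T$ the total number of oracle calls. For $\epsilon>0$ put
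$$\mathcal G=\mathbb Eg(\hat x)-g^\star,\qquad\Lambda=\log\Big(2+\frac{\|\nabla g(x_0)\|^2}{\mu\epsilon}\Big).$$
The methods may be tuned using the problem constants. Parameter choices and proofs are in Appendix B.

### 6.1 Convergence for Every Bias Level

**Theorem 6.1.** Let Assumptions 5.1 and 5.2 hold, and let $c\in(\sqrt m,1)$. Restarted Algorithm 1 achieves
$$\mathcal G\le\epsilon+\frac{100\Delta}{\mu(c^2-m)}\qquad\text{with}\qquad T\lesssim\frac{\kappa^{\rho(c)}}{(c-\sqrt m)^8}\Big((M+1)\Lambda+\frac{\sigma^2}{\mu\epsilon}\Big).$$

The choice $c^2=(1+m)/2$ gives the neighborhood of (1), up to an absolute constant, with an exponent below one. Replacing $\epsilon$ by $\epsilon+\frac{\Delta}{\mu(1-m)}$ also recovers the denominator in (1).

Alternatively, take $c=\sqrt m+(1-\sqrt m)/\log(3\kappa)$. Concavity of $\arccos$ on $[0,1]$ gives $\rho(c)\le\rho(\sqrt m)+1/\log(3\kappa)$, and likewise for $\rho_*$. This yields the entries of Table 1. For example, $m=1/4$ gives $\tilde O(\kappa^{3/4})$.

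### 6.2 Convergence for a Quadratic Hidden Function

**Theorem 6.2.** If $g$ is quadratic, Theorem 6.1 holds with $\rho_*(c)$ in place of $\rho(c)$.

The bias may still be an arbitrary nonlinear function of $x$. For $m=1/4$ the factor is now $\tilde O(\kappa^{3/5})$.

### 6.3 Near-Optimal Convergence for Small Constant Bias

**Theorem 6.3.** For every $\eta>0$ there are $m_0>0$ and $C_\eta$, depending only on $\eta$, with the following property. If Assumptions 5.1 and 5.2 hold with $m\le m_0$, restarted Algorithm 2 achieves
$$\mathcal G\le\epsilon+C_\eta\frac\Delta\mu\qquad\text{with}\qquad T\le C_\eta\Big((M+1)\kappa^{1/2+\eta}\Lambda+\kappa^\eta\frac{\sigma^2}{\mu\epsilon}\Big).$$

Even unbiased oracles require order $\sqrt\kappa$ and order $\sigma^2/(\mu\epsilon)$ calls in the worst case (Nemirovski and Yudin, 1983). Both exponents are therefore within $\eta$ of optimal.

### 6.4 Discussion of Results

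**Optimality.** A *span method* keeps its iterates in $x_0$ plus the span of the replies. Both of our methods do so. Vasin and Gasnikov (2026, Theorem 4.1) prove the following. For $0<m<1$, $\kappa>1$ and $T\ge1$, there are a quadratic $g$, a starting point and a deterministic oracle with relative error $\sqrt m$ on which every span method satisfies
$$\|x_T-x^\star\|\ge\Big(\frac{1-t}{1+t}\Big)^T\|x_0-x^\star\|,\qquad t=\Big(\frac{1-\sqrt m}{(1+\sqrt m)\kappa}\Big)^{\rho_*(\sqrt m)}.$$

Consider the worst-case cost for span methods of halving the expected distance to $x^\star$, when $\sigma=M=\Delta=0$. Here $\Lambda=O(\log 2\kappa)$, and we obtain two sharp statements.

1. For quadratic $g$ and fixed $m\in(0,1)$, the cost is $\tilde\Theta(\kappa^{\rho_*(\sqrt m)})$.
2. For general $g$ and $m=m(\kappa)$, the cost is $\kappa^{1/2+o(1)}$ if and only if $m\to0$ as $\kappa\to\infty$.

The earlier upper bounds give $\kappa^{1/2+o(1)}$ only for $m\le\kappa^{-1/2+o(1)}$. The lower bounds in both statements concern general oracles satisfying our assumptions. We do not claim that the hard oracles arise from smoothing.

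**The objective $f$.** The guarantees concern $g$, as in Vardhan and Stich. If $|h|\le B$, then $\mathbb Ef(\hat x)-\inf f\le\mathcal G+2B$.

## 7 Discussion and Outlook

Polynomial acceleration is possible at every relative bias below one. Convexity of $g$ matters here: under the PŁ condition alone, linear dependence on $\kappa$ is necessary even with exact gradients (Yue, Fang and Lin, 2023).

Several gaps remain. For nonquadratic $g$ and fixed $m$, the optimal noiseless exponent lies between $\rho_*(\sqrt m)$ and $\min\{\rho(\sqrt m),\frac12+O(1/\log\frac1m)\}$, and we do not determine it. We also do not know whether the noise term must contain a power of $\kappa$. For parallel bias, Theorem 6.4 of Vardhan and Stich has none.

Our bounds count oracle calls and their constants are not optimized. The dependence on $1-m$ is worse than in (1), the threshold $m_0$ is very small, and Algorithm 1 stores all replies of a stage.

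## A Additional Technical Tools

### A.1 On Convex Functions and Moreau Envelopes

For a convex $\phi$ with conjugate $\phi^*$, let
$$\operatorname{gap}_\phi(x,v)=\phi(x)+\phi^*(v)-\langle v,x\rangle.$$
This is the least $\delta$ such that $\phi(y)\ge\phi(x)+\langle v,y-x\rangle-\delta$ for all $y$. If $\phi$ is $L'$-smooth, taking $y=x+(v-\nabla\phi(x))/L'$ gives
$$\|v-\nabla\phi(x)\|^2\le2L'\operatorname{gap}_\phi(x,v).\tag{3}$$

For a vector $e$, define the tilted Moreau envelope
$$G^e_\lambda(z)=\min_x\Big\{g(x)+\langle e,x\rangle+\frac{\|x-z\|^2}{2\lambda}\Big\}.$$
We use three standard facts.

- $G^e_\lambda$ is convex and $1/\lambda$-smooth, and the minimum is attained at $z-\lambda\nabla G^e_\lambda(z)$.
- Its conjugate is $v\mapsto g^*(v-e)+\frac\lambda2\|v\|^2$.
- Its own envelope with parameter $\lambda'$ is $G^e_{\lambda+\lambda'}$.

Completing the square gives
$$\operatorname{gap}_{G^e_\lambda}(z,p+e)=\min_x\Big\{\operatorname{gap}_g(x,p)+\frac{\|x-z+\lambda(p+e)\|^2}{2\lambda}\Big\}.\tag{4}$$

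The vector $v^\circ=\nabla G^e_\lambda(z)$ satisfies $v^\circ=\nabla g(z-\lambda v^\circ)+e$. Strong convexity then gives $\langle\nabla g(z)+e-v^\circ,v^\circ\rangle\ge\mu\lambda\|v^\circ\|^2$, so
$$\|v^\circ\|\le\frac{\|\nabla g(z)+e\|}{1+\mu\lambda}.\tag{5}$$

### A.2 On Fractional Differences

For $b\in(0,1)$ we have $(1-z)^{-1-b}=\sum_{k\ge0}a_kz^k$ and $(1-z)^b=1-\sum_{k\ge1}\omega_kz^k$, where
$$\Omega_k=\prod_{l=1}^k(1-b/l),\qquad\omega_k=\Omega_{k-1}-\Omega_k=\frac bk\,\Omega_{k-1}.$$
The $a_k$ increase, and the $\omega_k$ are positive and decrease. The product formulas give
$$\Omega_k\le(k+1)^{-b},\qquad\omega_ka_{k-1}\le b/k.\tag{6}$$

Let $S$ be the $N\times N$ lower shift matrix. Define powers of $I-S$ by their power series, and put $F=(I-S)^b$.

**Lemma A.1.** If $0<b<1/2$, every sequence $\mathbf w$ satisfies
$$\langle F\mathbf w,F^\top\mathbf w\rangle\ge\cos(\pi b)\max\{\|F\mathbf w\|^2,\|F^\top\mathbf w\|^2\}.$$

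*Proof.* Extend $\mathbf w$ by zero to $\mathbb Z$, let $\hat w$ be its Fourier transform, and put
$$W^2=\frac1{2\pi}\int_{-\pi}^\pi|1-e^{i\theta}|^{2b}\|\hat w(\theta)\|^2\,d\theta.$$
By Parseval's identity, $F\mathbf w$ and $F^\top\mathbf w$ are restrictions to $\{1,\dots,N\}$ of convolutions of norm $W$. The matrix $F^2$ is Toeplitz with symbol $(1-z)^{2b}$. Since $|\arg(1-e^{i\theta})|\le\pi/2$,
$$\langle F^2\mathbf w,\mathbf w\rangle=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}\big[(1-e^{i\theta})^{2b}\big]\|\hat w(\theta)\|^2\,d\theta\ge\cos(\pi b)W^2.\qquad\square$$

We also use a fact from plane geometry. If the angle between $x$ and $y$ is at least $\arcsin c$, or one of them is zero, then
$$\|x-y\|\ge c\max\{\|x\|,\|y\|\}.\tag{7}$$

## B Deferred Proofs

### B.1 Progress over One Stage

**Lemma B.1.** Let Assumptions 5.1 and 5.2 hold. Suppose a stage with $N$ queries is $(\sqrt m+4s,s)$-stable, where $0<s\le1$. Put $\chi=s(\sqrt m+s)$ and $Z=\sum_t\sqrt{\tau_t}$. With suitable batch sizes, the restarted method achieves
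$$\mathcal G\le\epsilon+\frac{4\Delta}{\mu\chi}\qquad\text{with}\qquad T\lesssim\frac1{s^2}\Big(N(M+1)\Lambda+Z^2\frac{\sigma^2}{\mu\epsilon}\Big).$$

*Proof.* Let $\Gamma_k^2$ be the expected squared norm of $\nabla g$ at the output of stage $k$, with $\Gamma_0=\|\nabla g(x_0)\|$. These numbers are finite, because stages are linear and the second moment of the oracle grows at most quadratically.

Let $\theta=\sqrt{\mu\epsilon}/2$. Run $R$ stages, where $R\lesssim\Lambda$ is the least nonnegative integer with $3^{-R}\Gamma_0\le\theta$. In stage $k$, put $\theta_k=2^{R-k}\theta$ and use the batch sizes
$$B_t=1+\Big\lfloor\frac{8M}\chi+\frac{Z\sqrt{\tau_t}\,\sigma^2}{s^2\theta_k^2}\Big\rfloor.$$
Summing over $t$ and $k$, and using $\chi\ge s^2$, gives the bound on $T$.

Assumption 5.2 implies $\|\bar v(x_t)\|^2\le4\|p_t\|^2+2\Delta$. Hence
$$\mathbb E\big[\|e_t\|^2\mid\text{past}\big]\le\Delta+m\|p_t\|^2+\frac{\sigma^2+M(4\|p_t\|^2+2\Delta)}{B_t}.$$
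In stage $k$ we have $\mathbb E\|\mathbf p\|_\tau^2=\Gamma_k^2$, so
$$\mathbb E\|\mathbf e\|_\tau^2\le(m+\chi/2)\Gamma_k^2+2\Delta+s^2\theta_k^2.$$
If $\Gamma_k^2\ge4\Delta/\chi$, the right side is at most $(\sqrt m+s)^2\Gamma_k^2+s^2\theta_k^2$. In that case (2) and Minkowski's inequality give
$$(\sqrt m+4s)\Gamma_k\le(\sqrt m+s)\Gamma_k+s\theta_k+s\Gamma_{k-1}.$$
Thus in all cases $\Gamma_k\le\max\{2\sqrt{\Delta/\chi},\ (\Gamma_{k-1}+\theta_k)/3\}$. By induction,
$$\Gamma_k\le2\sqrt{\Delta/\chi}+3^{-k}\Gamma_0+\theta_k.$$
Therefore $\mathcal G\le\Gamma_R^2/(2\mu)\le(8\Delta/\chi+8\theta^2)/(2\mu)$, which is the claim. $\square$

The remaining proofs are deterministic and hold for arbitrary replies.

### B.2 Fractional Momentum (Proof of Theorems 6.1 and 6.2)

**Extended Theorem B.2.** Let $0<s<c<1$. Take $b=\frac1\pi\arccos c$, or $b=\frac2\pi\arccos c$ if $g$ is quadratic. Set
$$\gamma=\frac{cs}{4L},\qquad\nu=(\gamma\mu)^{-1/(1+b)},\qquad N=\Big\lceil\frac{9\nu}{c^2s^2}\Big\rceil.$$
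Then Algorithm 1 is $(c-s,s)$-stable.

Theorems 6.1 and 6.2 follow from Lemma B.1 with $s=(c-\sqrt m)/5$. Indeed, $c-s=\sqrt m+4s$, $\chi\ge(c^2-m)/25$, and $Z^2=N\lesssim s^{-6}\kappa^{1/(1+b)}$.

*Proof.* Note that $x_1=x_{\rm in}$, and put $D=\sqrt\nu\,\|p_1\|$. It suffices to prove
$$(c-s)\|\mathbf p\|\le\|\mathbf e\|+3D/c\tag{8}$$
and then divide by $\sqrt N$.

**General $g$.** Here $b<1/2$ and $c=\cos\pi b$.

*Step 1: the multiplier.* Let $P=F^\top(I-S)$. Its nonzero entries are as follows.

- $P_{i,i-1}=-1$.
- $P_{ii}=1+b$ for $i<N$, and $P_{NN}=1$.
- $P_{ij}=\omega_{j-i+1}-\omega_{j-i}$ for $i<j<N$.
- $P_{iN}=-\omega_{N-i}$ for $i<N$.

So the off-diagonal entries are nonpositive. The first row sums to $1$, and the other rows sum to $0$. The column sums are $\varphi_j=\omega_j$ for $j<N$ and $\varphi_N=\Omega_{N-1}$. They are positive and sum to $1$.

Put $y_t=x_t-\gamma v_t$ and $\tilde{\mathbf v}=F^\top F^{-1}\mathbf v$. Writing $\mathbf y-x_1$ for the sequence $(y_t-x_1)_t$, the algorithm gives
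$$\mathbf y-x_1=-\gamma(I-S)^{-1-b}\mathbf v,\qquad P(\mathbf y-x_1)=-\gamma\tilde{\mathbf v}.$$
Smoothness and convexity at $x_i$ give, for every $x$,
$$\langle p_i,y_i-x\rangle\ge g(y_i)-g(x)-\tfrac12L\gamma^2\|v_i\|^2.$$
Using the row and column sums, we obtain
$$\begin{aligned}-\gamma\langle\mathbf p,\tilde{\mathbf v}\rangle&=\langle p_1,y_1-x_1\rangle+\sum_{i\ne j}(-P_{ij})\langle p_i,y_i-y_j\rangle\\&\ge\sum_j\varphi_j\big(g(y_j)-g(x_1)\big)-\tfrac12L\gamma^2\sum_iP_{ii}\|v_i\|^2.\end{aligned}\tag{9}$$

*Step 2: the function values.* Note that $\nu<N$. For $j\le\nu$, convexity and Cauchy–Schwarz give
$$g(x_1)-g(y_j)\le\|p_1\|\,\|x_1-y_j\|\le\gamma\|p_1\|a_{j-1}\sqrt j\,\|\mathbf v\|.$$
By (6), these indices contribute at most $2b\gamma\sqrt\nu\,\|p_1\|\|\mathbf v\|\le\gamma D\|\mathbf v\|$ to $\sum_j\varphi_j(g(x_1)-g(y_j))$.

The indices $j>\nu$ have total weight $\Omega_{\lfloor\nu\rfloor}\le\nu^{-b}=\gamma\mu\nu$. Since $g(x_1)-g(y_j)\le\|p_1\|^2/(2\mu)$, they contribute at most $\gamma D^2/2$. As $P_{ii}\le2$, (9) yields
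$$\langle\mathbf p,\tilde{\mathbf v}\rangle\le\gamma L\|\mathbf v\|^2+D\|\mathbf v\|+D^2/2.\tag{10}$$

*Step 3: angles.* Inequality (8) is immediate if $\|\mathbf v\|\le D$ or $\|\mathbf e\|\ge\|\mathbf p\|$. So assume $D<\|\mathbf v\|\le2\|\mathbf p\|$.

Apply Lemma A.1 to $F^{-1}\mathbf v$. It shows that $\|\tilde{\mathbf v}\|\ge c\|\mathbf v\|$, and that $\mathbf n=\tilde{\mathbf v}/\|\tilde{\mathbf v}\|$ makes an angle of at most $\arccos c$ with $\mathbf v$. By (10),
$$\langle\mathbf p,\mathbf n\rangle\le r:=\frac{2\gamma L\|\mathbf p\|+3D/2}{c}.$$
Thus $\mathbf p'=\mathbf p-r\mathbf n$ has nonpositive inner product with $\mathbf n$. It is therefore zero or makes an angle of at least $\arcsin c$ with $\mathbf v$. By (7),
$$c\|\mathbf p\|\le c\|\mathbf p'\|+r\le\|\mathbf p'-\mathbf v\|+r\le\|\mathbf e\|+2r=\|\mathbf e\|+s\|\mathbf p\|+3D/c.$$
This is (8).

**Quadratic $g$.** Here $c=\cos(\pi b/2)$. Work in one eigendirection of the Hessian, and let $\alpha\in[\gamma\mu,\gamma L]$ be $\gamma$ times the eigenvalue. Continue the recursion with $e_t=0$ for $t>N$.

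Put $\hat p=\sum_tp_tz^{t-1}$, $\hat e=\sum_te_tz^{t-1}$ and $Q=(1-z)^{1+b}$. As formal power series, $\hat p=p_1/(1-z)-\alpha(Q^{-1}-1)(\hat p+\hat e)$. Hence
$$\hat p=\frac{(1-z)^b}{Y}\,p_1-\frac{\alpha(1-Q)}{Y}\,\hat e,\qquad Y=(1-\alpha)Q+\alpha.$$
For $|z|\le1$ we have $|\arg Q|\le(1+b)\pi/2$. The angle between $Q$ and the negative real axis is thus at least $(1-b)\pi/2=\arcsin c$. By (7), $|Y|\ge c\max\{\alpha,(1-\alpha)|Q|\}$. Using $\alpha\ge\nu^{-1-b}$, we get
$$\Big|\frac{\alpha(1-Q)}Y\Big|\le\frac1{c(1-\alpha)},\qquad\Big|\frac{(1-z)^b}Y\Big|\le\frac{\min\{\nu,|1-z|^{-1}\}}{c(1-\alpha)}.$$
In particular, both functions are bounded and analytic in the unit disc.

Since $|1-e^{i\theta}|\ge2|\theta|/\pi$ on $[-\pi,\pi]$, the mean square of $\min\{\nu,|1-z|^{-1}\}$ over the unit circle is at most $\nu$. Parseval's identity, followed by Minkowski's inequality over the eigendirections, gives
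$$c(1-\gamma L)\|\mathbf p\|\le\|\mathbf e\|+D.$$
This implies (8), because $c\gamma L\le s$. $\square$

### B.3 The Inner Routine

The constants hidden in $\lesssim$ below do not depend on $\ell$ or $n$.

**Lemma B.3.** Let $\Psi$ be $2$-smooth and $1/K$-strongly convex, with minimizer $w^\star$. Suppose the vectors received by the inner routine satisfy, for all $x$,
$$\Psi(x)\ge\Psi(w_i)+\langle r_i,x-w_i\rangle+\frac{\|x-w_i\|^2}{4K}-\varepsilon_i.\tag{11}$$
Put $\mathcal R=\ell^{-3}K^{-2}\|y_0-w^\star\|^2+\mathsf E\varepsilon_i$. Then
$$\mathsf E\|r_i\|^2\lesssim\mathcal R,\qquad K^{-2}\,\mathsf{Var}\,w_i\lesssim\mathcal R/\ell^2,\qquad\|\mathsf Er_i\|^2\lesssim\mathcal R/\ell.$$

*Proof.* By (3) and (11), $\|r_i-\nabla\Psi(w_i)\|^2\le4\varepsilon_i$. Smoothness gives
$$\Psi(y_i)-\Psi(w_i)\le-\tfrac18\|r_i\|^2+\tfrac14\sqrt{\varepsilon_i}\,\|r_i\|+\tfrac1{64}\|r_i\|^2\le-\tfrac3{32}\|r_i\|^2+\varepsilon_i.$$
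Combine this with (11) at $x=y_{i-1}$ with weight $A_{i-1}$, and at an arbitrary point $X$ with weight $\alpha_i$. We obtain
$$\begin{aligned}&A_i\big(\Psi(y_i)-\Psi(X)\big)-A_{i-1}\big(\Psi(y_{i-1})-\Psi(X)\big)\\&\qquad+\tfrac3{32}A_i\|r_i\|^2+\tfrac{\alpha_i}{4K}\|w_i-X\|^2\le Q_i(X)+2A_i\varepsilon_i,\end{aligned}\tag{12}$$
where $Q_i(X)=A_{i-1}\langle r_i,w_i-y_{i-1}\rangle+\alpha_i\langle r_i,w_i-X\rangle$.

*First half.* For $i\le n$ we have $Q_i(w^\star)=\alpha_i\langle r_i,\zeta_{i-1}-w^\star\rangle$. Expanding $\|\zeta_i-w^\star\|^2$ and using $\alpha_i\le2iA_n/n^2$ gives
$$\sum_{i\le n}Q_i(w^\star)\le\frac{16A_n}{n^2}\|y_0-w^\star\|^2+\frac1{16}\sum_{i\le n}A_i\|r_i\|^2.$$

*Second half.* For $i>n$ we have $\alpha_i=2/(k_i(k_i+1)(k_i+2))$. Put
$$\psi_i=\tfrac1{64}(k_i-5)k_i(k_i+1)(k_i+2).$$
Direct substitution shows
$$\psi_i-\psi_{i+1}=\beta_i,\qquad A_{i-1}\beta_{i-1}-\tfrac18=2\alpha_i\psi_i,\qquad\psi_i\alpha_i^2+\frac{\alpha_i}8=\frac{k_i-1}{k_i+2}\cdot\frac{A_i}{16}.$$
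Fix $j\in(n,2n]$. For $n<i\le j$,
$$w_i-y_j=\tfrac18\sum_{l=i}^jr_l+\sum_{l=i}^{j-1}\beta_lH_l.$$
Exchange the order of summation and use $H_i=H_{i-1}+\alpha_ir_i$, with $H_n=0$. This gives
$$\begin{aligned}\sum_{n<i\le j}Q_i(y_j)&=\sum_{n<i\le j}\Big(\frac{\alpha_i}8\|r_i\|^2-2\alpha_i\psi_i\langle r_i,H_{i-1}\rangle\Big)+\sum_{n<i<j}\beta_i\|H_i\|^2\\&\le-\psi_j\|H_j\|^2+\frac1{16}\sum_{n<i\le j}A_i\|r_i\|^2.\end{aligned}$$
For the second line, substitute $2\alpha_i\langle r_i,H_{i-1}\rangle=\|H_i\|^2-\|H_{i-1}\|^2-\alpha_i^2\|r_i\|^2$ and telescope.

*Combining the halves.* The weights satisfy
$$\frac1{2\ell}\le\sum_iA_i\le\frac1\ell,\qquad A_n\le n^{-2},\qquad A_i\le n\alpha_i.$$
Sum (12) with $X=w^\star$ for $i\le n$, and with $X=y_j$ for $n<i\le j$. Since $n^4=\ell^4K^2$, we get
$$\begin{aligned}&A_n\big(\Psi(y_j)-\Psi(w^\star)\big)+\psi_j\|H_j\|^2+\sum_{i\le j}A_i\|r_i\|^2\\&\quad+\frac1K\sum_{i\le n}\alpha_i\|w_i-w^\star\|^2+\frac1K\sum_{n<i\le j}\alpha_i\|w_i-y_j\|^2\lesssim\frac{\mathcal R}\ell.\end{aligned}\tag{13}$$
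Every term on the left is nonnegative. The first claim follows by taking $j=2n$, since $\tau_i\le2\ell A_i$.

By strong convexity and (13), $A_n\|y_{2n}-w^\star\|^2\lesssim K\mathcal R/\ell$. Together with $A_i\le n\alpha_i$ and $\sum_{i\le n}A_i\le nA_n$, this gives
$$\mathsf{Var}\,w_i\le\mathsf E\|w_i-y_{2n}\|^2\lesssim nK\mathcal R.$$
The second claim follows because $n/K=\ell^2/n\le\ell^{-2}$.

For the third claim, Cauchy–Schwarz and (13) give $\|\sum_{i\le n}A_ir_i\|^2\lesssim\mathcal R/(n\ell)$. For $i>n$ we have $A_i=\frac12(k_i+2)\alpha_i$, so summation by parts gives
$$\sum_{i>n}A_ir_i=\frac{\ell+2}2H_{2n}+\frac12\sum_{n<i<2n}H_i.$$
By (13) and $k_i\ge10$, $\|H_i\|\lesssim k_i^{-2}\sqrt{\mathcal R/\ell}$. Hence $\|\sum_iA_ir_i\|^2\lesssim\mathcal R/\ell^3$. Dividing by $(\sum_iA_i)^2$ finishes the proof. $\square$

### B.4 The Multilevel Stage (Proof of Theorem 6.3)

Fix a run of Algorithm 2. Consider a node of its recursion tree, with parameter $\lambda$ and inputs $z,q$. Let $v$, $p$ and $e$ be the weighted averages of the replies, gradients and errors over the leaves below it. The node returns $v=p+e$. Define
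$$v^\circ=\nabla G^e_\lambda(z),\qquad\mathcal I=\|q-v^\circ\|^2,\qquad\mathcal D=\frac2\lambda\operatorname{gap}_{G^e_\lambda}(z,v).$$
Thus $\mathcal I$ and $\mathcal D$ measure the initial and final inaccuracy for the problem tilted by the node's own average error. The tilt depends on replies received during the call, which is harmless because the run is fixed. By (3),
$$\|v-v^\circ\|^2\le\mathcal D.\tag{14}$$
A subscript $i$ now refers to the $i$-th child of the node.

**Lemma B.4.** Let $\ell$ be a sufficiently large absolute constant, and put $\Phi=\ell\mathcal D-\mathcal I$. Then $\Phi\le0$ at every leaf. At every internal node,
$$\Phi+\mathsf{Var}\,p_i\le\mathsf E\Phi_i+\ell K\,\mathsf{Var}\,e_i.\tag{15}$$

*Proof.* At a leaf, $p=\nabla g(z-\lambda_0q)$. Take $x=z-\lambda_0v$ in (4), and use smoothness and (14):
$$\mathcal D\le L\lambda_0\|v-q\|^2\le\frac{\mathcal D+\mathcal I}{2\ell}.$$
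Hence $\ell\mathcal D\le\mathcal I$.

At an internal node of level $j$, multiply $g$ and all vectors $q,v,p,e$ by $\lambda_{j-1}$, and divide all envelope parameters by $\lambda_{j-1}$. Every term of (15) is multiplied by $\lambda_{j-1}^2$. So we may assume that the children have parameter $1$ and the node has parameter $K+1$. Put
$$G=G_1^e,\qquad\Psi(w)=G(w)+\frac{\|w-z\|^2}{2K}.$$
Then $\Psi$ is $2$-smooth and $1/K$-strongly convex. Its minimum value is $G^e_{K+1}(z)$, attained at $w^\star=z-Kv^\circ$. Therefore $\|y_0-w^\star\|^2=K^2\mathcal I$.

Let $d_i=e_i-e$. Comparing (4) for the tilts $e$ and $e_i$ gives
$$\delta_i:=\operatorname{gap}_G(w_i,p_i+e)\le\mathcal D_i+\|d_i\|^2.$$
Since $r_i=p_i+e_i+(w_i-z)/K$, for all $x$ we have
$$\Psi(x)\ge\Psi(w_i)+\langle r_i-d_i,x-w_i\rangle+\frac{\|x-w_i\|^2}{2K}-\delta_i.$$
By Young's inequality, (11) holds with $\varepsilon_i=\delta_i+K\|d_i\|^2$. So Lemma B.3 applies, with
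$$\mathcal R\lesssim\mathcal B:=\ell^{-3}\mathcal I+\mathsf E\mathcal D_i+K\,\mathsf{Var}\,e_i.$$

By (14), $\mathcal I_i\le2\|r_i\|^2+2\mathcal D_i$. Also $p_i=r_i-e_i-(w_i-z)/K$. Lemma B.3 therefore gives
$$\mathsf E\mathcal I_i\lesssim\mathcal B,\qquad\mathsf{Var}\,p_i\lesssim\mathcal B.$$

It remains to bound $\mathcal D$. Let $\bar w=\mathsf Ew_i$, so that $\mathsf Er_i=v+(\bar w-z)/K$. Using $\min\Psi\le\Psi(\bar w)$,
$$\begin{aligned}\frac{K+1}2\,\mathcal D&=\min\Psi+G^*(v)+\frac K2\|v\|^2-\langle v,z\rangle\\&\le\operatorname{gap}_G(\bar w,v)+\frac K2\|\mathsf Er_i\|^2.\end{aligned}$$
Since $v=\mathsf E(p_i+e)$, Jensen's inequality for $G$ and $G^*$ gives
$$\begin{aligned}\operatorname{gap}_G(\bar w,v)&\le\mathsf E\delta_i+\mathsf E\langle p_i-p,w_i-\bar w\rangle\\&\le\mathsf E\delta_i+\sqrt{\mathsf{Var}\,p_i\cdot\mathsf{Var}\,w_i}\ \lesssim\ \mathcal B+K\mathcal B/\ell.\end{aligned}$$
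As $K\ge\ell$, it follows that $\mathcal D\lesssim\mathcal B/\ell$.

We have shown that, for an absolute constant $C$,
$$\ell\mathcal D+\mathsf E\mathcal I_i+\mathsf{Var}\,p_i\le C\big(\ell^{-3}\mathcal I+\mathsf E\mathcal D_i+K\,\mathsf{Var}\,e_i\big).$$
Any $\ell\ge\max\{10,C\}$ gives (15). $\square$

**Extended Theorem B.5.** Fix $\ell$ as in Lemma B.4, let $n\ge\ell^4$, and put $s=1/(5\sqrt{\ell K})$. Then Algorithm 2 is $(5s,s)$-stable for every $\kappa$.

*Proof.* Multiply (15) by the weight of its node and sum over all internal nodes. The potentials telescope. By the law of total variance, the variance terms add up to the variances over all leaves. Writing $p,e,v^\circ,\mathcal I,\mathcal D$ for the quantities at the root, we obtain
$$\ell\mathcal D-\mathcal I+\|\mathbf p\|_\tau^2-\|p\|^2\le\ell K\big(\|\mathbf e\|_\tau^2-\|e\|^2\big).$$
At the root $q=0$, so $\mathcal I=\|v^\circ\|^2$. By (14), $\|p\|^2\le3(\mathcal D+\|v^\circ\|^2+\|e\|^2)$. By (5) and $\mu\lambda_J\ge15$,
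$$4\|v^\circ\|^2\le\tfrac1{32}\big(\|\nabla g(x_{\rm in})\|^2+\|e\|^2\big).$$
Since $\ell\ge3$ and $\ell K\ge4$, these inequalities give
$$\|\mathbf p\|_\tau^2\le\ell K\|\mathbf e\|_\tau^2+\tfrac1{32}\|\nabla g(x_{\rm in})\|^2.$$
Take square roots and multiply by $5s$. $\square$

*Proof of Theorem 6.3.* Put $m_0=s^2=1/(25\ell K)$. For $m\le m_0$ the stage is $(\sqrt m+4s,s)$-stable, so Lemma B.1 applies, with $\chi\ge s^2$.

The stage has $N=(2n)^J=(2\ell\sqrt K)^J$ leaves. We have $\sqrt{A_i}\le1/n$ for $i\le n$ and $\sqrt{A_i}\le1/k_i$ for $i>n$. Hence the product weights satisfy
$$Z^2=\Big(\sum_{i=1}^{2n}\sqrt{\tau_i}\Big)^{2J}\le\big(2\ell(2+\log n)^2\big)^J.$$
Choose $n\ge\ell^4$, depending only on $\eta$, such that $2\ell(2+\log n)^2\le K^\eta$. Minimality of $J$ gives $K^J\le60\ell K\kappa$. Therefore
$$N\le(60\ell K\kappa)^{1/2+\eta},\qquad Z^2\le(60\ell K\kappa)^\eta,$$
and Lemma B.1 proves the theorem. $\square$

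For small fixed $m>0$, one may instead take the largest $n$ with $25\ell Km\le1$. The exponent of $\kappa$ in $N$ is then at most $\frac12+\frac{\log2\ell}{\log K}=\frac12+O(1/\log\frac1m)$, as stated in Section 7.
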